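# Sharp minimax volatility estimation on the real line from low frequency data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M05, 62G05, 62G20, 60J60.

*Key words and phrases.* Diffusion process, low-frequency observation, Pinsker constant, adaptive estimation, spectral method.

**Abstract**

A stationary diffusion on the real line is observed at $N+1$ times with a fixed spacing. Its volatility is Lipschitz, is bounded above and away from zero, and has integer Sobolev smoothness $s\ge2$. The unknown drift is only measurable. It lies between given envelopes that make it tend to $\mp\infty$ at $\pm\infty$, at most linearly. The loss is the squared error on the whole line, weighted by the unknown invariant density. We find the exact constant in the minimax risk, which has order $N^{-2s/(2s+3)}$, and attain it without knowing the Sobolev class. For non-degenerate classes whose drift has integer smoothness $\beta$ we also find the minimax rate. It is faster once $\beta\ge s$ and equals the regression rate once $\beta\ge3s-1$.

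## 1 Introduction

Quantities that fluctuate around a stable level, such as interest rates, are commonly described by a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0.\tag{1.1}$$

The statistician can seldom reduce the spacing of the data. We therefore observe $(X_{n\Delta})_{0\le n\le N}$ with $\Delta>0$ fixed, and estimate $v=\sigma^2$ when $b$ is unknown.

Hansen, Scheinkman, and Touzi (1998) identified $v$ from the invariant density $\mu$ and one eigenpair of the transition operator. For reflected diffusions with $\sigma$ of smoothness $s$ and $b$ of smoothness $s-1$, Gobet, Hoffmann, and Reiß (2004) established the minimax rate $N^{-s/(2s+3)}$. In the reflected model there are also results on random sampling and adaptation (Chorowski and Trabs 2016), Bayesian procedures (Nickl and Söhl 2017), and optimality across sampling frequencies (Chorowski 2018). All of these concern rates. Exact constants are known for the drift under continuous observation (Dalalyan 2005).

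On the real line, Reiß (2004, Theorem 3.3) obtained the rate $N^{-s/(2s+3)}$ in probability, on compact sets and for fixed coefficients. That theorem assumes a known $\mu$, a smooth drift and an integrability condition on the first eigenfunction. Remark 3.4 there asks about uniform bounds and about the $\mu$-weighted loss on the whole line; see also Section 3.3.3 of Gobet, Hoffmann, and Reiß (2004).

We answer both questions and go beyond the rate. We keep uniform ellipticity, a Lipschitz volatility, and a drift that tends to $\mp\infty$ at most linearly, with known a priori bounds. The three further assumptions just listed are dropped. For integer $s\ge2$, Theorem 3.3 gives the exact asymptotic minimax risk over weighted Sobolev balls, and one estimator attains it for all these balls. The constant involves the Fisher information that a transition carries about its starting point.

Theorem 3.4 treats non-degenerate classes in which $b$ has integer smoothness $\beta$. There the squared risk has exact order

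$$N^{-2s/(2s+1)}+N^{-2s^*/(2s^*+3)},\qquad s^*=\max(s,\beta+1).$$

Thus a sufficiently smooth drift removes the ill-posedness. For a linear drift this phenomenon goes back to Aït-Sahalia (1996).

The construction has three steps:

- (a) A minimum distance fit, in a metric sensitive to the tails, yields eigenfunctions that solve the true eigenvalue equation almost to parametric accuracy in a weak norm.
- (b) Their forward and backward prediction errors, suitably weighted, give nearly unbiased and efficient estimates of linear functionals of $v$.
- (c) These estimates are filtered locally.

Several ideas are borrowed. Optimally weighted estimating functions built from eigenfunctions are due to Kessler and Sørensen (1999) in parametric models, and (b) is a one-step correction in the sense of Le Cam. The filter is that of Pinsker (1980), and the localized prior follows Golubev and Nussbaum (1990). Alternatives with a common invariant law come from Gobet, Hoffmann, and Reiß (2004). Wang (2019) differentiates low-frequency likelihoods by a perturbation formula. A cancellation related to the one in Lemma 4.7 appears for exit times in Newton and Vega Coso (2026).

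Section 2 sets up the model, Section 3 defines the estimator and states the theorems, and Section 4 contains the proofs.

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if this holds in both directions. We write $A\lessapprox B$ or $A=\tilde O(B)$ if $|A|\le C_\eta N^\eta B$ for every $\eta>0$. Constants are uniform over the parameter class. They may depend on that class, on $\Delta$ and on the integer $K$ introduced below. A function is *tame* if it is bounded by $Ce^{C|x|}$ with such a constant. The index $\mu$ refers to $L^2(\mu)$, and other norms refer to Lebesgue measure. Vectors and matrices are bold.

## 2 The diffusion model

Fix $0<v_-<v_+$, $B>0$ and continuous functions $b_-<b_+$ of at most linear growth such that

$$\lim_{x\to+\infty}b_+(x)=-\infty,\qquad \lim_{x\to-\infty}b_-(x)=+\infty.\tag{2.1}$$

Let $\Theta$ consist of all $\theta=(v,b)$ with $v$ Lipschitz, $b$ measurable and

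$$v_-\le v\le v_+,\qquad |v'|\le B,\qquad b_-\le b\le b_+.\tag{2.2}$$

Under locally uniform convergence of $v$ and $\int_0^\bullet b$, the set $\Theta$ is a compact metrizable space. We fix a metric on it.

For $\theta\in\Theta$, equation (1.1) has a stationary reversible solution, unique in law. Its invariant density is

$$\mu=2S/v,\qquad S(x)=C_\theta\exp\Big(\int_0^x2b/v\Big).$$

Both $\mu$ and $S$ depend continuously on $\theta$, locally uniformly. From (2.1) and (2.2) we get $\mu(0)\sim1$ and, for every $D>0$,

$$|\mu'(x)|\lesssim(1+|x|)\mu(x),\qquad \mu(y)\le C_De^{-D|y-x|}\mu(x)\ \text{ for $x$ between $0$ and $y$}.\tag{2.3}$$

Hence $\int e^{C|x|}\mu^\eta\lesssim1$ for all $C,\eta>0$, and $\sup_{|y-x|\le1}(\mu(y)/\mu(x))^{\pm1}$ is tame.

The generator $Lf=\frac12vf''+bf'=\mu^{-1}(Sf')'$ is self-adjoint in $L^2(\mu)$. Its form is $\mathcal E(f)=\int Sf'^2$, with core $C_c^\infty$. Put $\|f\|_{[k]}=\|(1-L)^{k/2}f\|_\mu$. Since $|\int_0^x1/S|\lesssim1/\mu(x)$, the Cauchy–Schwarz inequality gives

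$$|f(x)|\lesssim\mu(x)^{-1/2}\|f\|_{[1]}.\tag{2.4}$$

Let $T_x=(x,\infty)$ for $x\ge0$ and $T_x=(-\infty,x]$ for $x<0$, and set $\operatorname{sgn}0=1$. For $f$ in the domain of $L$, the function $Sf'$ has limits at $\pm\infty$. They vanish because $\mathcal E(f)<\infty$. Therefore

$$S(x)f'(x)=-\operatorname{sgn}(x)\int_{T_x}Lf\,\mu.\tag{2.5}$$

We write $P_t=e^{tL}$ and denote its symmetric kernel with respect to $\mu$ by $q_t$. Put $P=P_\Delta$ and $q=q_\Delta$, and let $H_\theta$ be the law of $(X_0,X_\Delta)$.

**2.1 Proposition.**

1. *The spectrum of $-L$ consists of simple eigenvalues $0=\lambda_0<\lambda_1<\dots$, and $\inf_\Theta\lambda_k\to\infty$. Each $\lambda_k$ is continuous in $\theta$. So is the normalized eigenfunction $u_k\in C^1_{\rm loc}$, up to sign.*
2. *The functions $u_k,u_k',u_k''$ and $1/u_1'$ are tame. If $f,f',f''$ are tame, then so are $Pf,(Pf)',(Pf)''$.*
3. *For some $c>0$ and all $t\ge\Delta$ we have $\int\|P_t(x,\cdot)-\mu\|_{TV}\,\mu(x)\,dx\lesssim e^{-ct}$.*
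4. *The map $\theta\mapsto H_\theta$ is injective and weakly continuous.*

*Proof.* For $V=\cosh$ we have $-LV/V\to\infty$ as $|x|\to\infty$, uniformly on $\Theta$. The identity $\mathcal E(f)+\int(LV/V)f^2\mu=\int SV^2((f/V)')^2$ on $C_c^\infty$ gives the Hardy inequality

$$\mathcal E(f)\ge\int(-LV/V)f^2\mu.$$

With Rellich's theorem it shows that the resolvent is compact. Two eigenfunctions with the same eigenvalue have a constant and integrable Wronskian $S(u\tilde u'-u'\tilde u)$, so they are proportional. By the min-max principle on $C_c^\infty$, $\lambda_k$ is upper semicontinuous in $\theta$ and hence bounded.

Choose $x_0$ such that $-LV/V\ge\lambda_k+1$ outside $[-x_0,x_0]$. By (2.4) there is $C$ such that $f=(\pm u_k-CV)_+$ vanishes on this interval. Then

$$\mathcal E(f)=\langle\pm\lambda_ku_k+CLV,f\rangle_\mu\le\lambda_k\|f\|_\mu^2,$$

and the Hardy inequality forces $f=0$. So $u_k$ is tame. Then $u_k'$ is tame by (2.5), and $u_k''$ by the differential equation. The last two steps also apply to $Pf$. Indeed $LPf=PLf$, and $P$ preserves tameness because $L\cosh(D\,\cdot)\le C_D\cosh(D\,\cdot)$.

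Let $\theta_n\to\theta$. Along subsequences the first $k+1$ eigenfunctions converge in $C^1_{\rm loc}$. By (2.5) and dominated convergence, the limits are orthonormal eigenfunctions for $\theta$. Their eigenvalues are at most $\lambda_0,\dots,\lambda_k$, and so are equal to these numbers. This proves continuity. Compactness and Dini's argument give $\inf_\Theta\lambda_1>0$ and $\inf_\Theta\lambda_k\to\infty$.

The function $\int_0^\bullet|u_1'|$ has the same energy as $u_1$, and a strictly larger variance unless $u_1$ is monotone. By Rayleigh's principle $u_1$ is monotone, say increasing. Let $M$ be the distribution function of $\mu$. Then $Su_1'=\lambda_1\int_\bullet^\infty u_1\mu$ is a concave function of $M\in[0,1]$ that vanishes at the endpoints. Its maximum is $\lambda_1\|u_1\|_{L^1(\mu)}/2\gtrsim1$. Hence $Su_1'\gtrsim\min(M,1-M)$, and $1/u_1'$ is tame.

For (3), apply (2.4) to $P_tf-\int f\mu$ with $|f|\le1$ and use $\int\mu^{1/2}\lesssim1$. Continuity in (4) follows from the eigenfunction expansion of $P$. Finally, $H_\theta$ determines $\mu$ and $P$, hence $(\lambda_1,u_1)$, and hence $S$ by (2.5). □

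The central quantities are the Fisher information about the starting point and the associated noise level:

$$I(x)=\int\frac{(\partial_xq(x,y))^2}{q(x,y)}\,\mu(y)\,dy,\qquad a(x)=\frac{v(x)^2}{2I(x)\mu(x)}.\tag{2.6}$$

Lemma 4.2 shows that $I$ is finite, positive and continuous in $(\theta,x)$.

## 3 Construction of the estimators

**3.1 Definition.** *For $K\ge1$ put $\mathbf u=(u_1,\dots,u_K)^\top$, $\mathbf d=(P\mathbf u)'$ and $\boldsymbol\Sigma=P(\mathbf u\mathbf u^\top)-P\mathbf u\,(P\mathbf u)^\top$. Define*

$$I_K=\mathbf d^\top(\boldsymbol\Sigma+K^{-1}\mathbf{Id})^{-1}\mathbf d,\qquad \mathbf c=I_K^{-1}(\boldsymbol\Sigma+K^{-1}\mathbf{Id})^{-1}\mathbf d.$$

Then $\mathbf c\cdot\mathbf d=1$ and $\mathbf c^\top\boldsymbol\Sigma\mathbf c\le1/I_K$. The vector $\mathbf c$ is a regularized least squares weighting of the eigenfunctions. By the equality case of the Cramér–Rao inequality, $u_1$ alone captures all of $I(x)$ only when $\partial_x\log q(x,\cdot)$ is an affine function of $u_1$.

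**3.2 Example.** For $dX_t=-\alpha X_t\,dt+\sigma\,dW_t$ the transitions are Gaussian and $u_1$ is linear, so this special case occurs. Here $I=2\alpha/(\sigma^2(e^{2\alpha\Delta}-1))$ and $a=\sigma^6(e^{2\alpha\Delta}-1)/(4\alpha\mu)$.

Fix $K\ge3$. Write $Y_i=X_{i\Delta}$, $g=\lceil\log^2N\rceil$ and $n_0=\lfloor N/\log^3N\rfloor$. The pairs $(Y_{ig},Y_{ig+1})$ form the *pilot sample* for $1\le i\le n_0$ and the *validation sample* for $n_0<i\le2n_0$. The *main sample* consists of the $Y_i$ with $(2n_0+1)g\le i\le N$. It contains $n$ transitions, where $n/N\to1$.

Choose a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{m\in\mathbb Z}\chi(\cdot-m)^2=1$. Put

$$x_m=m/K,\quad \chi_m(x)=\chi(Kx-m),\quad J_m=[x_m-\tfrac1K,x_m+\tfrac1K],\quad U_m=[x_m-1,x_m+1].$$

The functions $e_j(x)=(K/2)^{1/2}e^{i\pi Kjx}$, $j\in\mathbb Z$, form an orthonormal basis of each $L^2(J_m)$. The procedure is as follows.

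**1. Pilot.** Let $\mathbb H$ be the empirical law of the pilot pairs, and let

$$\rho(H,H')=\sup_{A}\big|H(A)^{1/2}-H'(A)^{1/2}\big|,$$

where $A$ runs over all products of two intervals. Let $\hat\theta$ be the first element of a fixed countable dense subset of $\Theta$ that minimizes $\rho(H_\theta,\mathbb H)$ up to $1/N$. It exists by Proposition 2.1(4), since the marginals are continuous. Hats denote quantities computed from $\hat\theta$. Call $m$ *active* if $\mu_m:=\hat\mu(x_m)\ge N^{-1+1/K}$.

**2. Correction.** For a Lipschitz function $\phi$ with compact support put

$$\mathbf A_\phi=\frac{\hat v}{\hat\mu}(\phi\hat{\mathbf c})',\qquad \zeta_\phi(x,y)=\mathbf A_\phi(x)\cdot\big(\hat{\mathbf u}(y)-\hat P\hat{\mathbf u}(x)\big).$$

Summing over the transitions of the main sample, define

$$Z(\phi)=\int\phi\hat v+\frac1{2n}\sum_i\big(\zeta_\phi(Y_i,Y_{i+1})+\zeta_\phi(Y_{i+1},Y_i)\big).\tag{3.1}$$

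Let $Z^\circ(\phi)$ be $\int\phi\hat v$ plus the average of $\zeta_\phi$ over the validation pairs.

**3. Filtering.** For active $m$ and integers $2\le p\le K$ and $1\le\Omega\le N\mu_m$, form the candidates

$$f_{m,p,\Omega}=\sum_j\ell_jZ(\chi_m\bar e_j)e_j,\qquad \ell_j=\begin{cases}1,&|j|\le\sqrt\Omega,\\(1-|j/\Omega|^p)_+,&\text{otherwise.}\end{cases}$$

Let $\tilde f_m$ be a candidate that minimizes

$$\|f\|_{L^2(J_m)}^2-2Z^\circ(\chi_mf)+\operatorname{pen}_m(\Omega),\qquad \operatorname{pen}_m(\Omega)=\frac{N^{1/(4K)}\Omega^2}{N\mu_m}.$$

**4. Assembly.** The estimator $\tilde v_{N,K}$ is $\sum_{m\text{ active}}\chi_m\tilde f_m$, truncated to $[v_-,v_+]$.

A *weight* is a continuous function $w>0$ such that $1/w$ is tame. For an integer $s\ge2$ and $R>0$ let

$$\|f\|_{s,w}^2=\int(f^{(s)})^2w,\qquad \Theta(s,R,w)=\{\theta\in\Theta:\ v\in H^s_{\rm loc},\ \|v\|_{s,w}^2\le R\}.$$

This set is compact. The risk and the minimax risk are

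$$\mathcal R_N(\check v,\theta)=\mathbb E_\theta\int_{\mathbb R}(\check v-v)^2\mu,\qquad \mathcal M_N(A)=\inf_{\check v}\sup_{\theta\in A}\mathcal R_N(\check v,\theta).$$

With $\gamma=2s/(2s+3)$ put

$$\Pi_s=\frac{(2s+3)^{1-\gamma}}3\Big(\frac s{\pi(s+3)}\Big)^\gamma,\qquad \mathcal V(\theta)=\int_{\mathbb R}\frac{\sigma^4}{2I}\Big(\frac\mu w\Big)^{3/(2s)},$$

$$\Gamma(\theta)=\Pi_s\big(R-\|v\|_{s,w}^2\big)^{1-\gamma}\,\mathcal V(\theta)^\gamma.$$

**3.3 Theorem.** *Assume (2.1) and (2.2). There is a sequence $K_N\to\infty$, depending only on $\Theta$ and $\Delta$, such that for every integer $s\ge2$, every $R>0$ and every weight $w$,*

$$\lim_{N\to\infty}N^\gamma\mathcal M_N(\Theta(s,R,w))=\lim_{N\to\infty}N^\gamma\sup_{\theta\in\Theta(s,R,w)}\mathcal R_N(\tilde v_{N,K_N},\theta)=\max_{\Theta(s,R,w)}\Gamma\in(0,\infty).$$

*If $B_\delta$ is the $\delta$-neighbourhood of a point $\theta_0$ in $\Theta(s,R,w)$, then both $\liminf_NN^\gamma\mathcal M_N(B_\delta)$ and $\limsup_NN^\gamma\mathcal M_N(B_\delta)$ tend to $\Gamma(\theta_0)$ as $\delta\to0$. All these limits stay the same if the estimators may use the true $\mu$.*

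For an integer $\beta\ge1$, let $\Theta(s,\beta,R,w)$ consist of those $\theta\in\Theta(s,R,w)$ with $b\in H^\beta_{\rm loc}$ and $\|b\|_{\beta,w}^2\le R$. We call this class *non-degenerate* if it contains a pair of $C^\infty$ functions that satisfies all its defining inequalities strictly.

**3.4 Theorem.** *Let $s\ge2$ and $\beta\ge1$ be integers, and put $s^*=\max(s,\beta+1)$. If $\Theta(s,\beta,R,w)$ is non-degenerate, then*

$$\mathcal M_N(\Theta(s,\beta,R,w))\sim N^{-2s/(2s+1)}+N^{-2s^*/(2s^*+3)}.$$

**3.5 Remark.** Every parameter covered by Theorem 3.3 of Reiß (2004) lies in a class $\Theta(s,R,w)$: take $b_\pm=b\pm1$ and $w=e^{-|x|}$. For a fixed parameter and a fixed $K>s$, Proposition 4.6 even gives a risk of order $o(N^{-\gamma})$ on the whole line.

Our results have three limitations. The pilot is an infinite-dimensional minimization, and we make no computational claim. The sequence $K_N$ comes from a diagonal argument. The estimator used for Theorem 3.4 depends on $s$ and $\beta$.

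## 4 Mathematical results

**4.1 Lemma.** *Let $J$ be a compact interval, $p>1$ and $i,k\in\{0,1\}$. For $f\in L^2(\mu)$, $0<t\le2\Delta$, $z\in J$ and $|z-z'|\le\sqrt t$,*

$$|(L^kP_tf)^{(i)}(z)|\lesssim t^{-k-i/2}\big(P_t|f|^p(z')\big)^{1/p}.\tag{4.1}$$

*Moreover, $q\lesssim1$ on $J\times\mathbb R$, and $q\gtrsim1$ and $|\partial_1q|\lesssim1$ on $J^2$.*

*Proof.* The function $F(t,z)=P_tf(z)$ solves $\mu\,\partial_tF=(SF')'$. In the coordinate $M(z)$ this is a locally uniformly parabolic equation in divergence form. For nonnegative solutions of such equations, the Harnack inequality of Moser (1964) bounds the supremum over an interior cylinder by a constant times the infimum over a later one. The constant depends only on the ellipticity and on the geometry up to parabolic scaling.

Put $p_1=p^{1/3}$, fix $1<c<p_1$, and let $Q=[t/2,(1+c)t/2]\times[z-\sqrt t,z+\sqrt t]$. After rescaling, test the equation with cut-off versions of $F$ and $\partial_tF$. This bounds the $L^2$-norms of $F'$ and $\partial_tF$ on a smaller cylinder by that of $F$. All time derivatives solve the same equation, so the bound can be iterated. Sobolev's inequality in each variable, together with the equation, then bounds the left side of (4.1) by $Ct^{-k-i/2}\sup_Q|F|$. By Harnack's inequality,

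$$\sup_Q|F|\le C_DP_{ct}|f|(z')\qquad\text{for }|z-z'|\le D\sqrt t.$$

Let $\Lambda=\int_0^\bullet1/\sigma$. The process $\Lambda(X)$ is a Brownian motion with drift $(b/\sigma-\sigma'/2)(X)$, which has linear growth. Hence any prescribed positive and negative moments of its Girsanov density are bounded on a short interval $[0,ct_0]$, for starting points in a compact set. Here $t_0$ does not depend on that set.

Let $G_t$ be the heat semigroup in the coordinate $\Lambda$. For $t\le t_0$, three applications of Hölder's inequality at $z'$ give

$$P_{ct}|f|\lesssim(G_{ct}|f|^{p_1})^{1/p_1}\lesssim(G_t|f|^{p_1^2})^{1/p_1^2}\lesssim(P_t|f|^p)^{1/p}.$$

The middle step compares two Gaussian densities and uses $c<p_1$. For $t>t_0$, apply the result at time $t_0$ to $P_{t-t_0}f$ and use Jensen's inequality.

For $t\in\{\Delta/2,\Delta\}$ and $z\in J$, Harnack's inequality gives $q_t(z,y)\lesssim\int_0^1q_{2t}(z',y)\mu(z')\,dz'\le1$. On $J^2$ it gives $q(z,y)\gtrsim q_{\Delta/2}(y,y)\ge u_0(y)^2=1$. Finally, apply (4.1) to $q(\cdot,y)=P_{\Delta/2}q_{\Delta/2}(\cdot,y)$. □

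**4.2 Lemma.** *The functions $I_K$ and $I$ are finite and jointly continuous in $(\theta,x)$. We have $I_K\uparrow I$ uniformly on $\Theta\times J$ for every compact $J$. The functions $1/I_1$, $\mathbf c$ and $\mathbf c'$ are tame. In particular, $\mathcal V$ is finite and continuous on $\Theta$.*

*Proof.* Tameness follows from Proposition 2.1(2). The eigenfunction expansion of $P(u_ku_l)$ converges in $\|\cdot\|_{[1]}$, uniformly in $\theta$. Hence $I_K$ is continuous.

By duality, $I(z)^{1/2}$ is the supremum of $(Pf)'(z)$ over bounded $f$ with $Pf^2(z)\le1$. So $I\lesssim1$ on $J$ by (4.1). Since $(P1)'=0$, the constraint may be replaced by $\operatorname{Var}_zf(X_\Delta)\le1$. On the other hand,

$$I_K(z)=\sup_{f\in\operatorname{span}(u_1,\dots,u_K)}\frac{(Pf)'(z)^2}{\operatorname{Var}_zf(X_\Delta)+\|f\|_\mu^2/K}.$$

Thus $I_K$ increases with $K$ and is at most $I$.

Take a nearly optimal $f$ with $Pf^2(z)\le1$, and modify it in three steps.

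- Truncate it at $\pm T$. By (4.1) with $p=4/3$, this changes $(Pf)'(z)$ by $O(T^{-1/2})$.
- Apply $P_\delta$. By (4.1) with $k=1$ and Jensen's inequality, this changes $(Pf)'(z)$ by $O(\delta T)$ and raises $Pf^2(z)$ by at most $O(\delta T^2)$.
- Project onto $\operatorname{span}(u_0,\dots,u_K)$. The change in $L^2(\mu)$ is at most $Te^{-\delta\lambda_{K+1}}$. Since $q(z,\cdot)\lesssim1$, the changes in $(Pf)'(z)$ and $(Pf^2(z))^{1/2}$ are at most of this order.

The resulting function has $\|f\|_\mu\le T$. Drop its constant component, and choose first $T$ large, then $\delta$ small, then $K$ large. This proves uniform convergence. The claim about $\mathcal V$ follows by dominated convergence. □

**4.3 Lemma.** *Up to an error $o(1/N)$ in total variation, the pilot pairs, the validation pairs and the main sample are all independent. With probability $1-o(1/N)$, uniformly on $\Theta$,*

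$$\rho(H_{\hat\theta},H_\theta)\le\epsilon:=N^{-1/2}\log^3N.\tag{4.2}$$

*Proof.* By Proposition 2.1(3) and the Markov property, the total variation error is $O(n_0e^{-c(g-1)\Delta})$.

For independent pairs with law $H$, we use the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). They state that each of

$$\sup_A\frac{(H-\mathbb H)(A)}{H(A)^{1/2}},\qquad \sup_A\frac{(\mathbb H-H)(A)}{\mathbb H(A)^{1/2}}$$

exceeds $t$ with probability at most $4\mathcal S(2n_0)e^{-n_0t^2/4}$. The shatter coefficient of rectangles satisfies $\mathcal S(k)\le(k+1)^4$. The maximum of the two suprema bounds $\rho(\mathbb H,H)$. Take $t=n_0^{-1/2}\log N$ and use the triangle inequality. □

The loss of our estimators is bounded. For the upper bounds we may therefore assume independence and condition on a pilot satisfying (4.2). All bounds below are uniform over such pilots, and $N$ is large. Put $\mathbf r=P\hat{\mathbf u}-\hat P\hat{\mathbf u}$, so that $\mathbb E\zeta_\phi(Y_0,Y_1)=\int\mathbf A_\phi\cdot\mathbf r\,\mu$. The functions $\mathbf r,\mathbf r',\mathbf r''$ are tame.

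**4.4 Proposition.** *Let $\theta\in\Theta(s,R,w)$. The union of the inactive intervals $J_m$ has $\mu$-measure $\tilde O(N^{-1+1/K})$.*

*Let $m$ be active and put $\tau=(N\mu_m)^{-1/2}\le N^{-1/(2K)}$. Then $|x_m|=o(\log N)$ and $\hat\mu/\mu\to1$ on $U_m$, both uniformly in $m$. For Lipschitz $\phi$ supported in $U_m$,*

$$\Big|\mathbb EZ(\phi)-\int\phi v\Big|\lessapprox\tau\|\phi\|_{W^{1,1}},\qquad \operatorname{Var}Z(\phi)\le Ce^{C|x_m|}\tau^2\|\phi\|_{H^1}^2.\tag{4.3}$$

*The bias bound also holds for $Z^\circ$.*

*Proof.* **Tail integrals.** Write $H=H_\theta$ and $\hat H=H_{\hat\theta}$. For a rectangle $A\subset T_x\times\mathbb R$, (4.2) gives

$$|H(A)-\hat H(A)|\lesssim\epsilon\big(\mu(x)^{1/2}+\epsilon\big).$$

Let $f,f'$ be tame and write

$$f(y)=f(0)+\int\operatorname{sgn}(z)f'(z)\mathbf 1_{T_z}(y)\,dz.\tag{4.4}$$

We use the rectangle bound for $|z|\le\eta\log N$ and (2.3) for larger $|z|$, where $\eta>0$ is arbitrary. For $j=0,1$ this gives

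$$\Big|\int\mathbf 1_{T_x}(y_0)f(y_j)\,d(H-\hat H)\Big|\lessapprox\delta(x):=(\mu(x)/N)^{1/2}+1/N.$$

Fix $k\le K$ and omit it from the notation. Put $\hat\kappa=e^{-\hat\lambda\Delta}$, so that $r=P\hat u-\hat\kappa\hat u$. Taking $f=1$ and $f=\hat u$, we obtain

$$\Big|\int_{T_x}(\mu-\hat\mu)\Big|+\Big|\int_{T_x}r\mu\Big|+\Big|\int_{T_x}(P\hat u\,\mu-\hat\kappa\hat u\hat\mu)\Big|\lessapprox\delta(x).\tag{4.5}$$

**An approximate eigenvalue equation.** We also have $|\int_{T_x}r\mu|\le Ce^{C|x|}\mu(x)$. Use this where $\mu<1/N$. On the remaining set, which has length $O(\log N)$, use (4.5). The result is

$$\int\mu(x)^{-1}\Big(\int_{T_x}r\mu\Big)^2dx\lessapprox1/N.$$

By (4.4) and Cauchy–Schwarz, $|\langle f,r\rangle_\mu|\lessapprox N^{-1/2}\|f\|_{[1]}$ for $f\in C_c^\infty$. That is, $\|r\|_{[-1]}\lessapprox N^{-1/2}$.

Spectral calculus gives

$$(L+\hat\lambda)P\hat u=\Psi(-L)r,\qquad \Psi(\lambda)=\frac{\lambda-\hat\lambda}{e^{(\lambda-\hat\lambda)\Delta}-1},$$

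with $\Psi(\hat\lambda)=1/\Delta$. The function $(1+\lambda)^{1/2}\Psi(\lambda)$ is uniformly bounded on $[0,\infty)$. Hence $\|(L+\hat\lambda)P\hat u\|_\mu\lessapprox N^{-1/2}$.

Apply (2.5) to $P\hat u$ under $\theta$ and to $\hat u$ under $\hat\theta$. Together with (4.5) this yields $S(P\hat u)'=\hat\kappa\hat S\hat u'+\tilde O(\delta)$. In vector form,

$$S\mathbf r'=\hat{\mathbf d}\,(\hat S-S)+\tilde O(\delta).\tag{4.6}$$

**Localization.** By (4.2), $\int_{J_m}\mu\le2\int_{J_m}\hat\mu+2\epsilon^2$. Using this for $|x_m|\le\eta\log N$ and (2.3) beyond proves the claim on inactive intervals.

Now let $m$ be active. Then $|x_m|=o(\log N)$ by (2.3), so tame functions are $\tilde O(1)$ on $U_m$. The $\hat\mu$-mass of $U_m$ is much larger than $\epsilon^2$, so it is comparable to the $\mu$-mass. Thus $(\mu/\mu_m)^{\pm1}$ and $(\hat\mu/\mu_m)^{\pm1}$ are $\tilde O(1)$ on $U_m$, and $\delta\lessapprox\mu_m\tau$ there.

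Integration by parts in (4.5) gives, for every interval $U\subset U_m$,

$$\mu_m^{-1}\Big|\int_Uf(\mu-\hat\mu)\Big|+\Big|\int_Uf\mathbf r\Big|\lessapprox\tau\|f\|_{W^{1,1}(U_m)}.\tag{4.7}$$

The Landau–Kolmogorov inequality says that $|G|\le\tau\le1$ and $|G^{(k)}|\le1$ on $U_m$ imply $|G^{(j)}|\lesssim\tau^{1-j/k}$. We apply it to the primitives of $(\mu-\hat\mu)/\mu_m$ and of $\mathbf r$, with $k=2$ and $k=3$ respectively. On $U_m$ we get

$$|\mu/\hat\mu-1|\lessapprox\tau^{1/2},\qquad|\mathbf r|\lessapprox\tau^{2/3},\qquad|\mathbf r'|\lessapprox\tau^{1/3},\qquad|\hat v-v|\lessapprox\tau^{1/3}.\tag{4.8}$$

The last bound follows from the others and from the first component of (4.6).

**Bias and variance.** Multiply (4.6) by $2\phi\hat{\mathbf c}/\hat\mu$ to obtain

$$\phi\,\hat{\mathbf c}\cdot\mathbf r'\,v\mu/\hat\mu=\phi\,(\hat v-v\mu/\hat\mu)+\tilde O(\tau|\phi|).$$

After integration, (4.7) lets us replace $\mu/\hat\mu$ by $1$ on both sides. Integrating by parts then gives

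$$\int\phi(v-\hat v)=\int v(\phi\hat{\mathbf c})'\cdot\mathbf r+\int v'\phi\,\hat{\mathbf c}\cdot\mathbf r+\tilde O(\tau\|\phi\|_{W^{1,1}}).$$

Since $\|v\|_{H^s(U_m)}\le Ce^{C|x_m|}$ and $s\ge2$, (4.7) shows that the second integral is of the order of the error. In the first integral we replace $v$ by $\hat v\mu/\hat\mu$. By (4.8) this costs $\tilde O(\tau^{1/3}\tau^{2/3}\|\phi\|_{W^{1,1}})$, and the integral becomes $\int\mathbf A_\phi\cdot\mathbf r\,\mu$. By reversibility, this proves the bias bound for both $Z$ and $Z^\circ$.

Finally, $\mathbb E|\zeta_\phi|^2\le Ce^{C|x_m|}\mu_m^{-1}\|\phi\|_{H^1}^2$. Functions of two transitions at lag $j\ge1$ have correlation at most $e^{-(j-1)\lambda_1\Delta}$. This gives the variance bound. □

In the next two results we have $\theta_N\in\Theta(s,R,w)$ and $\theta_N\to\theta_0$, possibly along a subsequence of sample sizes. By (4.2), compactness and Proposition 2.1(4), the pilots also converge to $\theta_0$. Define, at the parameter $\theta_0$,

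$$a_m=\int\chi_m^2\frac{v^2}{2I_K\mu},\qquad \mathcal V_K=\sum_ma_m\bar\mu_m\big(\bar\mu_m/\underline w_m\big)^{3/(2s)},$$

where $\bar\mu_m=\max_{J_m}\mu$ and $\underline w_m=\min_{J_m}w$. By Lemma 4.2 and dominated convergence, $\mathcal V_K\to\mathcal V$ uniformly on $\Theta$.

**4.5 Lemma.** *For fixed $m$, uniformly in $j$,*

$$N\operatorname{Var}Z(\chi_m\bar e_j)\le\tfrac K2a_m(\pi Kj)^2+o(1)j^2+O(1+|j|).$$

*Proof.* Let $\phi=\chi_m\bar e_j$ and $\mathbf A=\mathbf A_\phi$. Write

$$\zeta_\phi(x,y)=\zeta(x,y)+\mathbf A(x)\cdot\mathbf r(x),\qquad \zeta(x,y)=\mathbf A(x)\cdot\big(\hat{\mathbf u}(y)-P\hat{\mathbf u}(x)\big).$$

By (4.8) and the spectral gap, the average of $\mathbf A\cdot\mathbf r$ has variance $o(1+j^2)/N$.

With suitable signs, $\hat{\mathbf u}-\mathbf u\to0$ in $L^4(\mu)$. Since $q\lesssim1$ on $J_m\times\mathbb R$, the conditional covariance of $\hat{\mathbf u}$ converges uniformly on $J_m$ to $\boldsymbol\Sigma$ at $\theta_0$. Also $\mathbf A=-i\pi Kj\,\phi\hat v\hat{\mathbf c}/\hat\mu+O(1)$. Therefore

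$$\mathbb E|\zeta|^2\le Ka_m(\pi Kj)^2+o(1)j^2+O(1+|j|).$$

The sums $\sum\zeta(Y_i,Y_{i+1})$ and $\sum\zeta(Y_{i+1},Y_i)$ are a forward and a backward martingale. Each has variance $n\mathbb E|\zeta|^2$. In view of the factor $1/(2n)$ in (3.1), it remains to show that their covariance is $O(n(1+|j|))$.

For a fixed $f$ that is Lipschitz on $J_m$, integration by parts gives $\|fA_k\|_{[-1]}=O(1)$. The operator $P$ is bounded from $\|\cdot\|_{[-1]}$ to $\|\cdot\|_{[1]}$. Now consider $\mathbb E[\zeta(Y_i,Y_{i+1})\bar\zeta(Y_{l+1},Y_l)]$.

- For $l<i$ it vanishes.
- For $l=i$ it is a finite sum of terms $\langle f_1A_k,P(f_2A_{k'})\rangle_\mu$, with $f_1,f_2$ uniformly Lipschitz on $J_m$. So it is $O(1)$.
- For $l>i$ it equals $\langle G,P^{l-i-1}G\rangle_\mu$ by reversibility. Here $G=\hat{\mathbf u}\cdot P\mathbf A-P(\mathbf A\cdot P\hat{\mathbf u})$ is centred.

We have $\|\hat u_kPA_k\|_\mu^2\le\|A_k\|_\infty\|\hat u_k^2\|_\mu\|PA_k\|_\mu$, and so $\|G\|_\mu^2=O(1+|j|)$. The spectral gap makes the terms with $l>i$ summable. □

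**4.6 Proposition.** *For $K>s$,*

$$\limsup_NN^\gamma\mathcal R_N(\tilde v_{N,K},\theta_N)\le\Pi_s\Big(\limsup_N\|v_N-v_0\|_{s,w}^2\Big)^{1-\gamma}\mathcal V_K(\theta_0)^\gamma.$$

*Proof.* **Selection.** Let $m$ be active, and let $f$ be a trigonometric polynomial of degree at most $\Omega\le\tau^{-2}$. Norms are taken in $L^2(J_m)$. We have

$$\|\chi_mf\|_{H^1}\lesssim\Omega\|f\|,\qquad\|\chi_mf\|_{C^1}\lesssim\Omega^{3/2}\|f\|.$$

Rosenthal's inequality bounds the $L^p$-norm of an average of $n_0$ independent centred copies of a variable $\zeta$ by $C_p(n_0^{-1/2}\|\zeta\|_{L^2}+n_0^{1/p-1}\|\zeta\|_{L^p})$. With (4.3) it gives, for each fixed $p\ge2$,

$$\Big\|Z^\circ(\chi_mf)-\int\chi_mfv_N\Big\|_{L^p}\lessapprox\big(\tau\Omega+N^{1/p}\tau^2\Omega^{3/2}\big)\|f\|\le2N^{1/p}\tau\Omega\|f\|.$$

Condition on the main sample and apply this to the $O(N^3)$ differences $f_1-f_2$ of two candidates with the same $m$. Take $p$ large and use Markov's inequality. With probability $1-o(1/N)$, all these deviations are at most

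$$N^{-1/(16K)}\big(\operatorname{pen}_m(\Omega_1)^{1/2}+\operatorname{pen}_m(\Omega_2)^{1/2}\big)\|f_1-f_2\|.$$

Insert this in the inequality that defines $\tilde f_m$, and use $2xy\le x^2+y^2$. For every candidate $f$ with cut-off $\Omega$ we obtain

$$\|\tilde f_m-\chi_mv_N\|^2\le(1+o(1))\big(\|f-\chi_mv_N\|^2+\operatorname{pen}_m(\Omega)\big).$$

Outside the inactive intervals, $\sum\chi_m^2=1$ and Cauchy–Schwarz give

$$(\tilde v_{N,K}-v_N)^2\le\sum_{m\text{ active}}\mathbf 1_{J_m}(\tilde f_m-\chi_mv_N)^2.$$

The inactive intervals contribute $o(N^{-\gamma})$, because $1/K<1-\gamma$.

We compare with the candidates $f_{m,s,\Omega_m}$, for cut-offs $\Omega_m\lesssim N^{1/(2s+3)}$ chosen below. There are $O(\log N)$ active indices, and $\max_{J_m}\mu\lessapprox\mu_m$. Hence the weighted penalties sum to $\tilde O(N^{1/(4K)+2/(2s+3)-1})=o(N^{-\gamma})$.

By duality, (4.3) also gives

$$\sum_{|j|\le\Omega_m}\Big|\mathbb EZ(\chi_m\bar e_j)-\int\chi_m\bar e_jv_N\Big|^2\lessapprox\tau^2\Omega_m^2.$$

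The weighted sum of these terms is again $o(N^{-\gamma})$. By Minkowski's inequality it remains to bound the sum over active $m$ of

$$E_m=\max_{J_m}\mu\cdot\sum_j\Big((1-\ell_j)^2\Big|\int\chi_m\bar e_jv_N\Big|^2+\ell_j^2\operatorname{Var}Z(\chi_m\bar e_j)\Big).$$

**Distant intervals.** For $|x_m|>T$ take

$$\Omega_m=\min\big(\lceil e^{-D|x_m|}N^{1/(2s+3)}\rceil,\lfloor N\mu_m\rfloor\big).$$

From $1-\ell_j\le|j/\Omega_m|^s$ and (4.3),

$$E_m\le Ce^{C|x_m|}\big(\mu_m\Omega_m^{-2s}+\Omega_m^3/N\big)\le Ce^{C|x_m|}\Big(\big(\mu_me^{2sD|x_m|}+e^{-3D|x_m|}\big)N^{-\gamma}+1/N\Big).$$

For $D$ large, (2.3) shows that these terms sum to at most $C'e^{-T}N^{-\gamma}+\tilde O(1/N)$, with $C'$ independent of $T$.

**Central intervals.** Each fixed $m$ is eventually active. Passing to a subsequence, we may assume that the limits

$$\rho_m=\lim_N\int\chi_m^2\big((v_N-v_0)^{(s)}\big)^2$$

exist. They satisfy $\sum_m\underline w_m\rho_m\le\limsup\|v_N-v_0\|_{s,w}^2$. Choose $\Omega_m$ such that $\pi K\Omega_mN^{-1/(2s+3)}\to t_m\in(0,\infty)$.

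Write $v_N=v_0+(v_N-v_0)$. The squared filter bias of the fixed function $\chi_mv_0\in H^s$ is $o(\Omega_m^{-2s})$, because $\ell_j=1$ for $|j|\le\sqrt{\Omega_m}$. Since $v_N\to v_0$ in $H^{s-1}_{\rm loc}$, the squared filter bias of $\chi_m(v_N-v_0)$ is at most $(\rho_m+o(1))(\pi K\Omega_m)^{-2s}$. Lemma 4.5 and a Riemann sum now give

$$\limsup N^\gamma E_m\le\bar\mu_m\big(\rho_mt_m^{-2s}+c_sa_mt_m^3\big),$$

where

$$c_s=\frac1\pi\int_0^1(1-y^s)^2y^2\,dy=\frac{2s^2}{3\pi(s+3)(2s+3)}.$$

The infimum over $t_m$ is $\Pi_s\bar\mu_m\rho_m^{1-\gamma}a_m^\gamma$. By Hölder's inequality,

$$\sum_m\bar\mu_m\rho_m^{1-\gamma}a_m^\gamma\le\Big(\sum_m\underline w_m\rho_m\Big)^{1-\gamma}\mathcal V_K^\gamma.$$

Letting $T\to\infty$ completes the proof. □

The lower bounds rest on the following description of the score.

**4.7 Lemma.** *Let $(\mu,S)$ depend affinely on a real parameter $\vartheta$, within $\Theta$. Suppose that the velocities are $\dot\mu$ and $\dot S=\varphi'S/v+\xi$. Here $\dot\mu$ and $\xi$ are bounded, $\varphi$ is Lipschitz, and all three are supported in a fixed compact interval $J$. Then $q$ is smooth in $\vartheta$, and*

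$$\Big\|\frac{\dot q}q+\frac{\varphi(x)}{v(x)}\frac{\partial_xq}q+\frac{\varphi(y)}{v(y)}\frac{\partial_yq}q\Big\|_{L^2(H_\theta)}\lesssim\|\varphi\|_{L^1}+\|\xi\|_{L^1}+\|\dot\mu\|_{L^1}.\tag{4.9}$$

*Consequently, the Fisher information $\mathcal I_N$ of the whole sample satisfies*

$$\mathcal I_N\le N\Big(\int\varphi^2/a+C\|\varphi\|_{L^1}\|\varphi\|_{L^2}\Big)\qquad\text{if }\dot\mu=\xi=0,\tag{4.10}$$

$$\mathcal I_N\lesssim N\big(\|\dot\mu\|_{L^2}^2+\|\dot S\|_{L^1}^2\big)\qquad\text{if }\varphi=0.\tag{4.11}$$

*Proof.* The Laplace transform of $q_t$ is the kernel of $(\lambda\mu-\partial S\partial)^{-1}$. This operator maps the dual of the form domain to the form domain, and that space does not depend on $\vartheta$. A Neumann series shows that the operator is analytic in $\vartheta$, uniformly for $\lambda$ on a sectorial contour. Its derivative is

$$-(\lambda\mu-\partial S\partial)^{-1}(\lambda\dot\mu-\partial\dot S\partial)(\lambda\mu-\partial S\partial)^{-1}.$$

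Contour integration and (2.4) show that $q$ is smooth in $\vartheta$. They also bound $|\dot q(x,y)|$ locally in $\vartheta$ by a multiple of $(\mu(x)\mu(y))^{-1/2}$. We may therefore differentiate under the integral sign. In particular, the scores of the transitions are martingale differences.

Let $f,g$ be bounded, and put $f_t=P_tf$ and $g_t=P_{\Delta-t}g$. Inverting the Laplace transform gives

$$\iint f(x)g(y)\dot q(x,y)\mu(x)\mu(y)\,dx\,dy=-\int_0^\Delta\!\!\int\dot Sf_t'g_t'-\partial_\Delta\int_0^\Delta\!\!\int\dot\mu f_tg_t.$$

Splitting the time integrals at $\Delta/2$ turns the right side into $-\mathcal T(f,g)-\mathcal T(g,f)$, where

$$\mathcal T(f,g)=\int_0^{\Delta/2}\!\!\int\big(\dot Sf_t'g_t'+\dot\mu f_tLg_t\big)+\frac12\int\dot\mu f_{\Delta/2}g_{\Delta/2}.$$

Put $G_t=g_t'/v$ and write $\varphi'G_t=(\varphi G_t)'-\varphi G_t'$. Using $(Sf_t')'=\mu\,\partial_tf_t$, we integrate by parts first in space and then in time:

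$$\int_0^{\Delta/2}\!\!\int\varphi'SG_tf_t'=\int\frac\varphi vf\,(Pg)'\mu-\int\varphi G_{\Delta/2}f_{\Delta/2}\,\mu+\int_0^{\Delta/2}\!\!\int\varphi\big(\mu f_t\,\partial_tG_t-Sf_t'G_t'\big).$$

The first term on the right and its mirror image are the explicit terms in (4.9).

For the other terms note that $\partial_tG_t=-(Lg_t)'/v$ and $g_t''=2(Lg_t-bg_t')/v$. So every remaining term of $\mathcal T$ is a sum of integrals

$$\int h(z)\,\Lambda_1(f)\,\Lambda_2(g)\,dz,$$

taken at $t=\Delta/2$ or integrated over $0<t<\Delta/2$. Here $|h|\lesssim|\varphi|+|\xi|+|\dot\mu|$. The functional $\Lambda_1(f)$ is $f_t(z)$ or $f_t'(z)$, and $\Lambda_2(g)$ is one of $g_t,g_t',Lg_t,(Lg_t)'$ at $z$.

Let $|z-z'|\le\sqrt t$. By (4.1) with $p=2$, the norm of $\Lambda_1$ on $L^2(P_t(z',\cdot))$ is $O(t^{-1/2})$, and that of $\Lambda_2$ on $L^2(P_{\Delta-t}(z',\cdot))$ is $O(1)$. The product of these two measures is the law of $(X_0,X_\Delta)$ given $X_t=z'$. For finite sums $F=\sum f_i\otimes g_i$ we conclude that

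$$|(\Lambda_1\otimes\Lambda_2)F|^2\lesssim t^{-1}\,\mathbb E[F(X_0,X_\Delta)^2\mid X_t=z'].$$

Averaging over $z'$ gives $|(\Lambda_1\otimes\Lambda_2)F|\lesssim t^{-3/4}\|F\|_{L^2(H_\theta)}$, which is integrable in $t$. Such $F$ are dense, so (4.9) follows by duality.

Each explicit term in (4.9) has squared norm $\int\varphi^2I\mu/v^2=\frac12\int\varphi^2/a$. By the last assertion of Lemma 4.1, their inner product is $O(\|\varphi\|_{L^1}^2)$. The score of one transition is $\dot q/q+(\dot\mu/\mu)(y)$, and that of $X_0$ is $\dot\mu/\mu$. This gives (4.10) and (4.11). □

We shall use the van Trees inequality (Gill and Levit 1995). Let a scalar parameter $\vartheta$ have a compactly supported $C^1$ prior density with Fisher information $\mathcal I_0$. Then every estimator of a smooth function $\psi(\vartheta)$ has Bayes risk at least

$$\frac{(\mathbb E\psi'(\vartheta))^2}{\mathbb E\mathcal I_N+\mathcal I_0}.$$

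For product priors we apply this to one coordinate, conditionally on the others.

*Proof of Theorem 3.3.* The function $\Gamma$ is upper semicontinuous, and it is positive when $v$ is constant. So its maximum exists and lies in $(0,\infty)$.

**Upper bounds.** If $\theta_N\to\theta_0$ in $\Theta(s,R,w)$, then $v_N^{(s)}\to v_0^{(s)}$ weakly in $L^2(w)$. Hence

$$\limsup\|v_N-v_0\|_{s,w}^2\le R-\|v_0\|_{s,w}^2.$$

Proposition 4.6 and $\mathcal V_K\to\mathcal V$ now give the local upper bound. By compactness they also give

$$\limsup_{K\to\infty}\limsup_{N\to\infty}N^\gamma\sup_{\Theta(s,R,w)}\mathcal R_N(\tilde v_{N,K},\theta)\le\max_{\Theta(s,R,w)}\Gamma.$$

Consider the countably many classes in which $R$ is rational and $\log w$ consists of finitely many linear pieces with rational coefficients. A diagonal argument yields one sequence $K_N\to\infty$ that attains the bound for all of them.

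For general $(R,w)$, choose $R_i\downarrow R$ and $w_i\uparrow w$ from this family. Then $\Theta(s,R,w)\subset\Theta(s,R_i,w_i)$. Let $\theta_i$ maximize the corresponding constants, and let $\theta_i\to\theta$ along a subsequence. We have $\liminf\|v_i\|_{s,w_i}\ge\|v\|_{s,w}$, and the integrals $\mathcal V$ converge by dominated convergence. So the limit superior of these constants is at most $\Gamma(\theta)$, and $\theta\in\Theta(s,R,w)$. This proves the upper bound for every class.

**Lower bounds.** It suffices to show that $\liminf N^\gamma\mathcal M_N(B_\delta)\ge\Gamma(\theta_0)$ for every $\theta_0$ and $\delta$. Replace $\theta_0$ by a nearby convex combination with $(\frac{v_-+v_+}2,\frac{b_-+b_+}2)$. This changes $\Gamma$ arbitrarily little. We may thus assume that (2.2) holds with a margin on compact sets and that $R_0=R-\|v_0\|_{s,w}^2>0$. Below, $\mu$ and $a$ belong to $\theta_0$.

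Fix $T$, a small $\varepsilon>0$ and a large $\Lambda$. Divide $[-T,T]$ into cells $[y_i,y_i+h]$ with $hN^{1/(2s+3)}\to\Lambda$. Choose $\chi_\varepsilon\in C_c^\infty(0,1)$ with values in $[0,1]$ and integral at least $1-\varepsilon$. With $\omega_j=\pi j/h$ for $j\ge1$, define on the $i$th cell

$$e_{ij}(x)=\sqrt{2/h}\,\cos\omega_j(x-y_i),\qquad \varphi_{ij}(x)=\frac{\sqrt{2/h}}{\omega_j}\,\chi_\varepsilon\Big(\frac{x-y_i}h\Big)\sin\omega_j(x-y_i).$$

The $e_{ij}$ are orthonormal, and

$$\|\varphi_{ij}\|_{L^2}\le\omega_j^{-1},\qquad\int\varphi_{ij}'e_{ij}\ge1-2\varepsilon,\qquad\|\varphi_{ij}^{(s+1)}\|_{L^2}^2\le(1+C_\varepsilon/j)\,\omega_j^{2s}.$$

For a constant $k_0>0$ put

$$\Omega_i=k_0\Big(\frac{\mu(y_i)}{w(y_i)}\Big)^{1/(2s)}N^{1/(2s+3)},\qquad \nu_{ij}=\frac{a(y_i)\omega_j^2}N,\qquad t_{ij}^2=\nu_{ij}\big((\Omega_i/\omega_j)^s-1\big)_+.$$

Fix a symmetric, compactly supported $C^1$ density with variance one and Fisher information at most $1+\varepsilon$. Let $\vartheta_{ij}$ be $t_{ij}$ times independent variables with this density. Define

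$$\psi=\sum\vartheta_{ij}\varphi_{ij}',\qquad v_\vartheta=v_0+\psi,\qquad b_\vartheta=b_0+\frac{(\psi\mu)'}{2\mu}.$$

All these parameters have the same invariant density $\mu$, so knowledge of $\mu$ cannot affect the bound. Each cell carries a bounded number of nonzero terms, and $|\psi^{(k)}|\lesssim h^{s-k}$ for $k\le s$. Since $s\ge2$, the parameters lie in $\Theta$ for large $N$ and converge uniformly to $\theta_0$.

Put $\mathcal V^T=\int_{-T}^Ta\mu(\mu/w)^{3/(2s)}$ and $A=s\mathcal V^T/(\pi(s+3))$. Let $o_\Lambda(1)$ denote a term that vanishes as $\Lambda\to\infty$. Riemann sums in $i$ and $j$ give

$$\limsup_N\mathbb E\|v_\vartheta\|_{s,w}^2\le\|v_0\|_{s,w}^2+\frac{Ak_0^{2s+3}}{2s+3}+o_\Lambda(1).$$

Choose $k_0$ such that the middle term equals $(1-\varepsilon)R_0$. The cells contribute independent terms to $\|v_\vartheta\|_{s,w}^2$, with variances $O(h^2+h\int_{\rm cell}(v_0^{(s)})^2)$. These variances sum to $O(h)$. So for large $\Lambda$ the prior mass of $B_\delta$ tends to one.

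We restrict the loss to $[-T,T]$ and truncate the estimator to $v_0\pm Ch^s$, which does not increase the loss. The loss is then $O(N^{-\gamma})$. Therefore $\mathcal M_N(B_\delta)$ is at least the Bayes risk minus $o(N^{-\gamma})$.

We have $\|\varphi_{ij}\|_{L^1}\le h^{1/2}\|\varphi_{ij}\|_{L^2}$. By (4.10) and Lemma 4.2, the information about $\vartheta_{ij}$ is thus at most $(1+o(1))/\nu_{ij}$, uniformly. Apply Bessel's inequality, and then the van Trees inequality to $\int v_\vartheta e_{ij}$. Up to a factor $1+o(1)$, the Bayes risk is at least

$$\frac{(1-2\varepsilon)^2}{1+\varepsilon}\sum_i\mu(y_i)\sum_j\nu_{ij}\big(1-(\omega_j/\Omega_i)^s\big)_+=\frac{(1-2\varepsilon)^2}{1+\varepsilon}\Big(\frac{Ak_0^3}3+o_\Lambda(1)+o(1)\Big)N^{-\gamma}.$$

By the choice of $k_0$,

$$Ak_0^3/3=\Pi_s\big((1-\varepsilon)R_0\big)^{1-\gamma}(\mathcal V^T)^\gamma.$$

Let $\Lambda\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$. □

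*Proof of Theorem 3.4.* **Upper bound.** For $\beta<s$ it follows from Theorem 3.3. So let $\beta\ge s$, and take $K=2s+2$. We estimate $S$ and $\mu$ separately, using the relation $S'=b\mu$.

Let $m$ be active, $x\in[x_m,x_{m+1})$ and $h=(N\mu_m)^{-1/(2s^*+3)}$. Choose

$$\phi_x(y)=h^{-1}(Q_x\chi^2)\Big(\frac{y-x}h\Big),$$

with a polynomial $Q_x$ of degree at most $\beta$, such that

$$\int\phi_x=1,\qquad\int\phi_x(y)\int_x^y(z-x)^{j-1}\hat\mu(z)\,dz\,dy=0\quad(1\le j\le\beta).$$

The bandwidth $h$ is at most a fixed negative power of $N$. Hence $\hat\mu(z)/\hat\mu(x)\to1$ uniformly for $|z-x|\le h$. After rescaling, the matrix of this linear system converges to the Gram matrix of the monomials in $L^2(\chi^2)$. So $Q_x$ exists and has bounded coefficients.

Put $\tilde S(x)=\frac12Z(\phi_x\hat\mu)$. By (4.3) and (4.7),

$$\mathbb E\tilde S(x)=\int\phi_xS+\tilde O(\mu_m\tau/h),\qquad \operatorname{Var}\tilde S(x)\le Ce^{C|x_m|}\mu_m^2\tau^2h^{-3}.$$

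Let $p_x$ be the Taylor polynomial of $b$ at $x$ of degree $\beta-1$. Its coefficients are tame. By the choice of $\phi_x$,

$$\int\phi_xS-S(x)=\int\phi_x(y)\int_x^y\big(p_x(\mu-\hat\mu)+(b-p_x)\mu\big)\,dz\,dy.$$

The first part is $\tilde O(\mu_m\tau)$ by (4.7). The second is at most $Ce^{C|x_m|}\mu_mh^\beta\int_{x-h}^{x+h}|b^{(\beta)}|$. Since $\tau^2=h^{2s^*+3}$ and $s^*=\beta+1$, a spare factor $h$ absorbs the losses $N^\eta$ in the squared bias. We obtain

$$\mathbb E\int_{x_m}^{x_{m+1}}(\tilde S-S)^2\le Ce^{C|x_m|}\mu_m^2(N\mu_m)^{-2s^*/(2s^*+3)}.$$

Next, $\mu'=\mu(2b-v')/v$ gives $\|\mu\|_{H^s(U_m)}\le Ce^{C|x_m|}\mu_m$. Let $\tilde\mu$ be the density estimator from the main sample, with a bounded, compactly supported kernel of order $s$ and bandwidth $(N\mu_m)^{-1/(2s+1)}$. The usual bias bound and the spectral gap give

$$\mathbb E\int_{x_m}^{x_{m+1}}(\tilde\mu-\mu)^2\le Ce^{C|x_m|}\mu_m^2(N\mu_m)^{-2s/(2s+1)}.$$

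Let $\check v$ be $2\tilde S/\tilde\mu$ truncated to $[v_-,v_+]$. Set $\check v=v_-$ where $\tilde\mu\le0$ or $m$ is inactive. For active $m$,

$$|\check v-v|\lesssim\big(|\tilde S-S|+|\tilde\mu-\mu|\big)/\mu.$$

Summing over $m$ proves the bound, because $\sum_me^{C|x_m|}\mu_m^\eta\lesssim1$ for every $\eta>0$. The inactive intervals contribute $\tilde O(N^{-1+1/K})=o(N^{-2s/(2s+1)})$.

**Lower bounds.** Let $\theta_0$ be the smooth pair given by non-degeneracy. Divide $[0,1]$ into cells of length $h$. We use two families of alternatives with independent coordinates $\vartheta_i$, one for each cell. The priors are rescaled copies of one smooth, compactly supported density.

First take $h\sim N^{-1/(2s^*+3)}$. Let $\varphi_i$ be rescaled copies of one smooth bump, supported in the cells, with $\|\varphi_i'\|_{L^2}=1$. Put $v=v_0+\sum\vartheta_i\varphi_i'$ with $|\vartheta_i|\le ch^{s^*+1/2}$, and keep $\mu$ fixed as in the preceding proof.

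The perturbations of $v$ and $b$ are $O(c)$ in $C^{s^*}$ and $C^{s^*-1}$, respectively. So they stay in the class for small $c$. By (4.10), $\mathcal I_N\lesssim Nh^2\sim h^{-2s^*-1}$. The van Trees inequality gives Bayes risk $\gtrsim h^{2s^*+1}$ for each $\int v\varphi_i'$. The total is $\gtrsim h^{2s^*}\sim N^{-2s^*/(2s^*+3)}$.

Second, take $h\sim N^{-1/(2s+1)}$. Rescale a fixed three-dimensional subspace of $C_c^\infty(0,1)$ to the $i$th cell. In it choose $\psi_i$ with $\|\psi_i\|_{L^2}=1$ and $\int\psi_i=\int b_0\psi_i=0$. For $|\vartheta_i|\le ch^{s+1/2}$ put

$$\mu=\mu_0+\sum\vartheta_i\psi_i,\qquad S=S_0+\sum\vartheta_i\int_{-\infty}^\bullet b_0\psi_i.$$

The drift $S'/\mu$ remains $b_0$, and $v=2S/\mu$ changes by $O(c)$ in $C^s$. So these parameters lie in the class for small $c$.

For the $i$th coordinate, $\dot S$ is supported in the cell and $\|\dot S\|_{L^2}\lesssim h$. By (4.11), $\mathcal I_N\lesssim N$. Moreover,

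$$-\partial_{\vartheta_i}\int v\psi_i=\int(v\psi_i-2\dot S)\psi_i/\mu\gtrsim1.$$

The van Trees inequality gives Bayes risk $\gtrsim1/N$ for each $\int v\psi_i$. The total is $\gtrsim(Nh)^{-1}\sim N^{-2s/(2s+1)}$. □
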